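# Adaptive and efficient estimation of the cointegration space in Lévy driven state space models observed at low frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the cointegration space of a Lévy driven continuous-time linear state space model can be estimated from equidistant observations. We assume finite variances, a known cointegration rank and triangular normalization, and a positive smooth density with finite Fisher information for the sampled state noise. The last condition holds for minimal models driven by nondegenerate jump diffusions or normal inverse Gaussian processes. In general the noise cannot be recovered from the data. First, we prove that the exact likelihood is nevertheless locally asymptotically mixed normal in the long-run parameters, and we give a variational formula for the information. Then, we construct an estimator which uses neither the order, nor the short-run dynamics, nor the law of the Lévy process. It attains the local asymptotic minimax bound of the problem in which all three are known. This holds if the cointegrating relations contain an unknown intercept, and also without an intercept if the Lévy process is symmetric. Finally, we characterize when Gaussian quasi-maximum likelihood loses information. If the jumps span the noise space, it does so in every direction, and the loss can be arbitrarily large.

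*Keywords:* Adaptive estimation, cointegration, efficiency bound, hidden Markov model, local asymptotic mixed normality, MCARMA process, state space model.

## 1 Introduction

The subject of this paper is the optimal estimation of long-run relations in continuous time. Let $L$ be an $\mathbb R^m$-valued Lévy process and consider the linear state space model
$$dX(t)=AX(t)\,dt+B\,dL(t),\qquad Y(t)=CX(t),$$
with an $N$-dimensional state and a $d$-dimensional output. By Fasen-Hartmann and Scholz [4], its cointegrated solutions are the cointegrated multivariate continuous-time ARMA (MCARMA) processes, and they can be written as
$$Y(t)=C_1Z+C_1B_1L(t)+C_2X_{st}(t),\qquad dX_{st}(t)=A_2X_{st}(t)\,dt+B_2\,dL(t).\tag{1.1}$$
Here $X_{st}$ is stationary, $Z$ is a starting vector, and $C_1\in\mathbb R^{d\times c}$ has rank $c$. The orthogonal complement of the range of $C_1$ is the cointegration space. The data are $Y(h),\dots,Y(nh)$ for a fixed $h>0$.

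Fasen-Hartmann and Scholz [5] showed that the Gaussian quasi-maximum likelihood (QML) estimator of this space converges at rate $n$. The reason for using a Lévy process is that data are not Gaussian, yet QML uses only second moments. This raises two questions. How much information on the cointegration space do the observations contain? Can all of it be extracted when the law of $L$ is unknown?

The Gaussian efficiency theory is due to Phillips [17] and Saikkonen [20]. For continuous-time systems see Phillips [18] and Chambers [2]. Jeganathan [12] and Hodgson [9] obtained local asymptotic mixed normality (LAMN) and adaptive estimators for errors which are iid or invertible ARMA processes with iid symmetric innovations. Jansson [10], Hallin, van den Akker and Werker [8] and Zhou [24] treat the related testing problems. The M-estimators of Phillips [19] allow general dependence, but they apply a fixed score function to one residual at a time.

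The non-Gaussian efficiency results rest on iid innovations which can be computed from the data. As stressed in [5], the sampled process (1.1) does not in general have such innovations. For $N>d$ its likelihood is an integral over $n(N-d)$ hidden variables. The classical likelihood theory of hidden Markov models (Bickel and Ritov [1]; Douc, Moulines and Rydén [3]) does not apply either. It requires hidden transition densities bounded away from zero, and it does not cover integrated regressors. The stability theorem of Tong and van Handel [22] needs no such bound, but it gives no rate.

The aim of this paper is to answer both questions under Assumption A below.

1. The exact likelihood is LAMN, with an information matrix $J$ that we identify (Theorem 3.1).
2. A single explicit estimator attains the resulting bound when the intercept is unknown, without knowledge of $N$, of the short-run matrices or of the law of $L$ (Theorem 4.1). The model of [5] has no intercept. There, one variant is efficient for symmetric $L$, and another is at least as accurate as the Gaussian benchmark for every $L$ covered by Assumption A (Theorem 4.2).
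3. The Gaussian information $J_G$ satisfies $J_G\le J$, and we give a necessary and sufficient condition for equality. If the jumps of $L$ span $\mathbb R^m$, then $J-J_G$ is positive definite (Theorem 5.1).

Only second moments are needed, whereas [5] assumes moments of order $4+\delta$.

The main step is to show that the true score is asymptotically a martingale transform whose increments can be approximated by trigonometric functions of finitely many observations. For this we prove exponential forgetting by exchanging segments of two conditionally independent copies of the hidden path. This device is adapted from the study of Gibbs measures (van den Berg [23]; Sheffield [21]). The martingale approximation is that of Gordin [7]. The ideas of reaching efficiency through a growing number of moment conditions, and through characteristic functions of blocks, appear in Newey [16] and Feuerverger [6].

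Section 2 introduces the model, the information and the estimator. Section 3 contains the likelihood expansion and the lower bound, and Section 4 the limit laws of the estimators. We compare with QML in Section 5 and conclude in Section 6. Auxiliary results are proved in the appendices.

#### Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_q$ for the $L^q$ norm. Lists of vectors are stacked into columns unless a matrix is indicated. The constants $\mathfrak C>0$ and $\rho\in(0,1)$ may differ from one occurrence to the next. The symbol $\mathcal O^*(a_n)$ means $\mathcal O_p(a_n(\log n)^{\mathfrak C})$, and $\Rightarrow$ denotes weak convergence. A random matrix is $\mathrm{MN}(\mathcal I)$ if, given the random matrix $\mathcal I$, its vectorization is $\mathcal N(0,\mathcal I^{-1})$. Integrals of Brownian motions are over $[0,1]$.

## 2 Adaptive estimation of the long-run parameter

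### 2.1 Semiparametric model

We take $L$ two-sided and put $A=\operatorname{diag}(0_{c\times c},A_2)$, $B=(B_1^{\mathsf T},B_2^{\mathsf T})^{\mathsf T}$ and $r=d-c$.

**Assumption A.**

- **(A1)** $L$ has mean zero and finite variance. The vector $Z$ is square integrable and independent of $L$. All eigenvalues of $A_2$ have negative real parts.
- **(A2)** The number $c$ is known and $0<c<d$. The matrix $(C_1,C_2)$ has rank $d$, and the first $c$ rows of $C_1$ are linearly independent.
- **(A3)** The vector $\xi=\int_0^he^{A(h-t)}B\,dL(t)$ has a strictly positive $C^1$ density with finite Fisher information for location.

Assumption A is in force throughout, except in the next proposition, which gives a criterion for (A3) and is proved in Appendix B. Let $\Sigma_0$ be the Gaussian covariance matrix and $\nu$ the Lévy measure of $L$.

**Proposition 2.1.** *Let $(A,B)$ be controllable. Suppose that some symmetric measure $\nu_0\le\nu$ on the unit ball satisfies*
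$$\frac{\theta^{\mathsf T}\Sigma_0\theta+\int(1-\cos\theta^{\mathsf T}x)\,\nu_0(dx)}{\log\|\theta\|}\longrightarrow\infty\qquad\text{as }\|\theta\|\to\infty.\tag{2.1}$$
*Then (A3) holds.*

**Remark 2.2.**

(i) Condition (2.1) is of Hartman–Wintner type. It holds if $\Sigma_0$ is nonsingular. It also holds if $\nu(dx)\ge\epsilon\|x\|^{-m-\alpha}dx$ near zero for some $\epsilon,\alpha>0$. In particular it covers the Brownian and normal inverse Gaussian drivers used in [5]. It does not require $L$ to be symmetric.

(ii) Compound Poisson drivers violate (A3).

(iii) We impose neither identifiability of the short-run parameters nor a condition against aliasing.

By (A2), after absorbing an invertible matrix into $B_1$ and $Z$, we have $C_1=(I_c,b^{\mathsf T})^{\mathsf T}$ with $b\in\mathbb R^{r\times c}$. The rows of $(-b,I_r)$ span the cointegration space, so $b$ is the long-run parameter. Let $C_x$ consist of the first $c$ rows of $C_2$, and let $C_u=(-b,I_r)C_2$. Splitting $Y(kh)=(x_k,y_k)$ gives
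$$y_k=\mu+bx_k+u_k,\qquad x_k=Z+B_1L(kh)+C_xX_{st}(kh),\qquad u_k=C_uX_{st}(kh),\tag{2.2}$$
with $\mu=0$. We also allow an unknown intercept $\mu\in\mathbb R^r$. The nuisance parameter is the entire law of $(x_k,u_k)_k$.

The matrix $C_u$ has rank $r$. Choose $C_z$ so that $(C_u^{\mathsf T},C_z^{\mathsf T})$ is invertible, and put
$$v_k=x_k-x_{k-1},\qquad e_k=(v_k,u_k),\qquad z_k=C_zX_{st}(kh),\qquad U_k=(e_k,z_k)\in\mathbb R^N .$$
Sampling (1.1) shows that $U$ is the stationary solution of
$$U_k=\Phi U_{k-1}+\eta_k .\tag{2.3}$$
The first $c$ columns of $\Phi$ vanish and its lower right block is similar to $e^{A_2h}$, so its spectral radius is less than one. The $\eta_k$ are iid copies of $(\xi^{(1)}+C_x\xi^{(2)},C_u\xi^{(2)},C_z\xi^{(2)})$, where $\xi=(\xi^{(1)},\xi^{(2)})$. This is an invertible linear image of $\xi$. Hence $\eta_k$ has a positive $C^1$ density $p$, and $\varphi=-\nabla p/p$ satisfies $\mathbb E\|\varphi(\eta_0)\|^2<\infty$. Given $(\mu,b)$, the errors $e_k$ are observed and the $z_k$ are hidden.

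### 2.2 Martingale parts and the long-run information

Let $\mathcal F_k=\sigma(Z,\eta_j:j\le k)$ and $\mathsf P_k=\mathbb E(\cdot\mid\mathcal F_k)-\mathbb E(\cdot\mid\mathcal F_{k-1})$. For a square integrable function $f=f_0$ of $(\eta_j)_{j\in\mathbb Z}$, let $f_k$ be its shift by $k$ steps. We call $f$ *short-range* if $\|\mathsf P_0f_j\|_2\le\mathfrak C\rho^{|j|}$. Its *martingale part* is then
$$\mathsf Mf=\sum_{j\in\mathbb Z}\mathsf P_0f_j .$$
Replacing $f$ by one of its shifts does not change $\mathsf Mf$. Rearranging $f_k-\mathbb Ef=\sum_j\mathsf P_{k-j}f_k$ gives Gordin's identities for short-range $f$ and $f'$:
$$f_k-\mathbb Ef=(\mathsf Mf)_k+R_{k-1}-R_k,\qquad \mathbb E[\mathsf Mf\,\mathsf Mf']=\sum_{j\in\mathbb Z}\operatorname{Cov}(f,f'_j),\tag{2.4}$$
where $(R_k)$ is stationary and square integrable.

The error $e$ is short-range, with $\mathsf Me=(I_d,0)(I-\Phi)^{-1}\eta_0$. Its long-run covariance matrix $\Omega=\operatorname{Cov}(\mathsf Me)$ is therefore nonsingular.

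Next, let $f\in L^4$ be a function of $U_{-w},\dots,U_w$ with $w\ge1$. Then $\mathsf P_0f_j=0$ for $j<-w$. Exponential mixing (Lemma A.1) and Davydov's inequality give
$$\|\mathsf P_0f_j\|_2\le\|\mathbb E(f_j\mid\mathcal F_0)-\mathbb Ef\|_2\le\mathfrak C\rho^{(j-w)^+}\|f\|_4,\qquad \sum_j\|\mathsf P_0f_j\|_2\le\mathfrak Cw\|f\|_4 .\tag{2.5}$$

Our test functions are
$$\cos\Big(\sum_{j=0}^w\theta_j^{\mathsf T}e_{-j}\Big),\qquad\sin\Big(\sum_{j=0}^w\theta_j^{\mathsf T}e_{-j}\Big),\qquad w\ge0,\ \theta_j\in\mathbb Q^d .\tag{2.6}$$
Let $\mathcal T$ be their linear span. Let $\mathcal H$ be the closure of $\mathsf M\mathcal T$ in $L^2$, and let $\mathsf Q$ be the orthogonal projection onto $\mathcal H$, applied coordinatewise.

Let $\iota\in\mathbb R^{N\times r}$ embed $\mathbb R^r$ as the $u$-block of $\mathbb R^N$, and define
$$s_k=\iota^{\mathsf T}\big(\varphi(\eta_k)-\Phi^{\mathsf T}\varphi(\eta_{k+1})\big).\tag{2.7}$$
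Adding $\iota a$ to $\eta_k$ and $-\Phi\iota a$ to $\eta_{k+1}$ adds $a$ to $u_k$ and changes nothing else in the path $U$. Integration by parts therefore yields
$$\mathbb E[\nabla_{u_k}f]=\mathbb E[f\,s_k]\tag{2.8}$$
for every Lipschitz $C^1$ function $f$ of finitely many $e_j$. For $k\ge1$ the same holds for such functions of $(x_j,u_j)_{1\le j\le n}$. The variable $s$ is centered and short-range, with $\mathsf Ms=\iota^{\mathsf T}(I-\Phi^{\mathsf T})\varphi(\eta_0)$.

**Definition 2.3.** The *efficient martingale difference*, the *long-run information* and the *Gaussian information* are
$$s^*=\mathsf Q\mathsf Ms,\qquad J=\mathbb E[s^*s^{*\mathsf T}],\qquad J_G=(\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu})^{-1}.$$

For a Lipschitz $C^1$ function $\psi$ of finitely many $e_j$, put $\dot\psi=\sum_k\mathbb E[\nabla_{u_k}\psi]\in\mathbb R^r$.

**Lemma 2.4.**

(a) *$\mathcal H$ contains the coordinates of $\mathsf Me$. It also contains $\mathsf Mf$ for every bounded function $f$ of finitely many $e_j$.*

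(b) *If $\psi$ is as above and is bounded or linear, then $\dot\psi=\mathbb E[s^*\mathsf M\psi]$. In particular, $\mathbb E[s^*(\mathsf Me)^{\mathsf T}]=(0,I_r)$.*

(c) *We have $J\ge J_G>0$, and for $\theta\in\mathbb R^r$,*
$$\theta^{\mathsf T}J\theta=\sup_{\psi\in\mathcal T}\Big\{2\theta^{\mathsf T}\dot\psi-\sum_{j\in\mathbb Z}\operatorname{Cov}(\psi,\psi_j)\Big\}.\tag{2.9}$$

*Proof.* (a) By uniqueness of Fourier transforms, trigonometric polynomials with rational frequencies are dense in $L^4$ of any probability measure on a Euclidean space. Together with (2.5) this proves the second claim.

For the first claim, let $f^{(R)}$ be a coordinate of $e_0$ minus its value clipped to $[-R,R]$. This function is 1-Lipschitz. Replacing $\eta_0$ by an independent copy shows that $\|\mathsf P_0f_j^{(R)}\|_2\le\mathfrak C\rho^j$ for $j\ge 0$, uniformly in $R$. Since $f^{(R)}\to0$ in $L^2$, dominated convergence gives $\mathsf Mf^{(R)}\to0$.

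(b) Summing (2.8) over $k$ and using (2.4) gives $\dot\psi=\mathbb E[\mathsf Ms\,\mathsf M\psi]$. By (a), $\mathsf Ms$ may be replaced by $s^*$.

(c) By (b), the projection of $s^*$ onto the span of the coordinates of $\mathsf Me$ is $(0,I_r)\Omega^{-1}\mathsf Me$. Its covariance matrix is $J_G$. The expression in braces in (2.9) equals $\|\theta^{\mathsf T}s^*\|_2^2-\|\theta^{\mathsf T}s^*-\mathsf M\psi\|_2^2$, and $\theta^{\mathsf T}s^*\in\mathcal H$. ∎

Every term in (2.9) can be written in terms of characteristic functions, and hence of the system matrices and the Lévy triplet.

Let $(W,W_u,W^*)$ be a Brownian motion with the covariance matrix of $(\mathsf Mv,\mathsf Mu,s^*)$. By Lemma 2.4(b), **$W^*$ is independent of $W$**. We write
$$\widetilde W=(1,W),\qquad \overline W=W-\textstyle\int W,\qquad \Xi=\int\widetilde W\widetilde W^{\mathsf T},\qquad \overline\Xi=\int\overline W\,\overline W^{\mathsf T},\qquad \Xi_0=\int WW^{\mathsf T}.$$
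These three matrices are almost surely positive definite.

### 2.3 The estimator

Fix a list $\psi^1,\psi^2,\dots$ of all the functions (2.6), with repetitions allowed, such that $\psi^i$ has $w\le i$ and $\sum_j\|\theta_j\|\le i$. Put
$$K=\lceil\log n\rceil,\qquad \ell=K^2,\qquad \Psi=(\psi^1,\dots,\psi^K).$$
The symbol $\sum'$ denotes summation over $2\ell+2\le k\le n$.

**Step 1.** Compute the least squares estimator $(\tilde\mu,\tilde b)$ in the regression of $y_k$ on $(1,x_k)$. Let $\tilde\Psi_k$ be $\Psi_k$ with each $u_j$ replaced by the residual $y_j-\tilde\mu-\tilde bx_j$.

**Step 2.** Let $\widehat G\in\mathbb R^{K\times r}$ be the sample mean of the Jacobians $\sum_j\partial\Psi_k/\partial u_j^{\mathsf T}$, evaluated at the residuals. Let $\widehat\Sigma$ be the sum of the sample autocovariance matrices of $(\tilde\Psi_k)$ at the lags $-\ell,\dots,\ell$. Put
$$\widehat\Gamma=(\widehat\Sigma+K^{-1}I_K)^{-1}\widehat G,\qquad\widehat J=\widehat\Gamma^{\mathsf T}\widehat G .$$

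**Step 3.** Let $\check x_k=x_{k-\ell}-x^\circ$, where $x^\circ$ is chosen so that $\sum'\check x_k=0$. Define
$$\widehat b=\tilde b+\widehat J^{-1}\widehat\Gamma^{\mathsf T}\Big({\sum}'\tilde\Psi_k\check x_k^{\mathsf T}\Big)\Big({\sum}'\check x_k\check x_k^{\mathsf T}\Big)^{-1}.\tag{2.10}$$

If one of the inverses does not exist, set $\widehat b=\tilde b$. Lagging the regressor by $\ell$ steps removes the bias caused by its correlation with the errors.

## 3 Local asymptotic mixed normality of the exact likelihood

Fix the law of $(x_k,u_k)_k$. For a matrix $H=(\tau,D)\in\mathbb R^{r\times(1+c)}$, let $\mathbb P_{n,H}$ be the law of the observations (2.2) with parameters $\mu+\tau/\sqrt n$ and $b+D/n$. Put $\chi_k=(1,x_k/\sqrt n)$ and
$$\Xi_n=\frac1n\sum_{k=1}^n\chi_k\chi_k^{\mathsf T},\qquad T_n(f)=\frac1{\sqrt n}\sum_{k=1}^nf_k\chi_k^{\mathsf T},\qquad I_n(f)=\frac1{\sqrt n}\sum_{k=1}^nf_k\chi_{k-1}^{\mathsf T}.$$

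**Theorem 3.1.** *Let Assumption A hold. For every $H$, under $\mathbb P_{n,0}$,*
$$\log\frac{d\mathbb P_{n,H}}{d\mathbb P_{n,0}}=\operatorname{tr}\big(H^{\mathsf T}I_n(s^*)\big)-\tfrac12\operatorname{tr}\big(H^{\mathsf T}JH\,\Xi_n\big)+o_p(1),$$
*and $(I_n(s^*),\Xi_n)\Rightarrow(\int dW^*\,\widetilde W^{\mathsf T},\Xi)$. Thus the model is LAMN with information $\Xi\otimes J$.*

By Proposition 3.4 below, $I_n(s^*)$ may be replaced by a function of the observations.

We use the minimax theorem for LAMN families (Jeganathan [11]; Le Cam and Yang [14, Chapter 6]). It states that if the limiting information $\mathcal I$ is almost surely positive definite, then the local asymptotic minimax risk for a bowl-shaped loss is at least the expected loss of an $\mathrm{MN}(\mathcal I)$ variable. The $D$-block of $(\Xi\otimes J)^{-1}$ is $(\overline\Xi\otimes J)^{-1}$, so we obtain the following bound.

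**Corollary 3.2.** *Let $\mathcal L\ge0$ be bounded, continuous, even and quasi-convex. Every sequence of estimators $b_n$ satisfies*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|H\|\le R}\mathbb E_{n,H}\,\mathcal L\big(n(b_n-b)-D\big)\ge\mathbb E\mathcal L(\mathcal Z),\qquad\mathcal Z\sim\mathrm{MN}(\overline\Xi\otimes J).$$
*If $\mu$ is known, so that $\tau=0$, the bound holds with $\Xi_0$ in place of $\overline\Xi$. In both cases $b_n$ may depend on the true law of $(x_k,u_k)_k$.*

### 3.1 Exponential forgetting

**Lemma 3.3.** *Let $f$ be a bounded function of $(U_{-1},U_0,U_1)$, let $w\ge2$, and put $\mathcal E_w=\sigma(e_j:|j|\le w)$. If*
$$\mathcal E_w\subset\mathcal G\subset\mathcal E_w\vee\sigma(Z,U_j:|j|\ge w),$$
*then $\|\mathbb E(f\mid\mathcal G)-\mathbb E(f\mid\mathcal E_w)\|_2\le\mathfrak C\rho^w\|f\|_\infty$.*

*Proof.* Put $g=\mathbb E(f\mid\mathcal E_w,z_{-w},z_w)-\mathbb E(f\mid\mathcal E_w)$. By the Markov property, the difference to be estimated is $\mathbb E(g\mid\mathcal G)$. It therefore suffices to bound $\mathbb Eg^2$.

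Let $U'=(e,z')$ be a second path on $[-w,w]$ such that $z$ and $z'$ are conditionally iid given $\mathcal E_w$. Both paths have the stationary law. Since $\mathbb E(g\mid\mathcal E_w)=0$,
$$\mathbb Eg^2=\mathbb E\big[g(U)\{f(U)-f(U')\}\big].\tag{3.1}$$

For the edge $k$, which joins the sites $k-1$ and $k$, define
$$\omega_k=p(U_k-\Phi U_{k-1})\,p(U'_k-\Phi U'_{k-1}),\qquad\tilde\omega_k=p(U'_k-\Phi U_{k-1})\,p(U_k-\Phi U'_{k-1}).$$
The joint density of $(e,z,z')$ is $\prod_k\omega_k$ times a function of $(e,z_{-w},z'_{-w})$. Given both paths, mark the edges independently with probabilities $\min(1,\tilde\omega_k/\omega_k)$. In the joint density of paths and marks, a marked edge contributes the factor $\min(\omega_k,\tilde\omega_k)$ and an unmarked edge the factor $(\omega_k-\tilde\omega_k)^+$.

Let $E$ be the event that there are marked edges $i\le-1$ and $j\ge2$, and choose the innermost such pair. Exchange $z_k$ and $z'_k$ for $i\le k<j$, keeping all marks. This interchanges $\omega$ and $\tilde\omega$ at the edges $i$ and $j$, and leaves both unchanged at all other edges. It is therefore a measure preserving involution of $E$. It fixes $g(U)$ and reverses the sign of $f(U)-f(U')$. Hence $E$ contributes zero to (3.1), and
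$$\mathbb Eg^2\le4\|f\|_\infty^2\,\mathbb P(E^c).$$

Take $R$ from Lemma A.1(b). Outside an event of probability $\mathfrak C\rho^w$, each path has norm above $R$ at no more than $w/10$ sites on each side of the origin. Each side then has at least $0.6w-1$ edges at whose endpoints both paths have norm at most $R$. Since $p$ is positive and continuous, such an edge is marked with probability at least some fixed $\epsilon>0$. Thus $\mathbb P(E^c)\le\mathfrak C\rho^w+2(1-\epsilon)^{0.6w-1}$. ∎

### 3.2 Asymptotic behavior of the score

Let $\mathcal Y_n=\sigma(x_k,u_k:1\le k\le n)$ and $S_n=\mathbb E(T_n(s)\mid\mathcal Y_n)$.

**Proposition 3.4.** $\|S_n-I_n(s^*)\|_1\to0$.

*Proof.* **Step 1: truncation.** Choose a bounded function $\varphi^\epsilon$ such that $\delta_k=(\varphi-\varphi^\epsilon)(\eta_k)$ is centered and $\|\delta_k\|_2\le\epsilon$. Define $s^\epsilon$ by (2.7) with $\varphi^\epsilon$ in place of $\varphi$. Then
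$$\sqrt n\,T_n(s-s^\epsilon)=\iota^{\mathsf T}\sum_{k=1}^n\Big\{\delta_k\chi_{k-1}^{\mathsf T}-\Phi^{\mathsf T}\delta_{k+1}\chi_k^{\mathsf T}+\delta_k(\chi_k-\chi_{k-1})^{\mathsf T}\Big\}.$$
The first two sums are martingale transforms, and the third is bounded by the Cauchy–Schwarz inequality. Hence $\|T_n(s-s^\epsilon)\|_1\le\mathfrak C\epsilon$, with $\mathfrak C$ independent of $\epsilon$. Moreover, $\mathbb ET_n(s)=0$ by (2.8), so $\|\mathbb ET_n(s^\epsilon)\|\le\mathfrak C\epsilon$.

**Step 2: a stationary version.** Put $g=\mathbb E(s^\epsilon\mid e_j,\,j\in\mathbb Z)$ and $g^{(w)}=\mathbb E(s^\epsilon\mid\mathcal E_w)$. The variable $s^\epsilon$ is a bounded function of $(U_{-1},U_0,U_1)$. Apply Lemma 3.3 around the site $k$ with $w=\min(k-2,n-k)$, and use boundedness if $w<2$. This gives
$$\|\mathbb E(s_k^\epsilon\mid\mathcal Y_n)-g_k\|_2\le\mathfrak C_\epsilon\rho^{\min(k,n-k)} .$$
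Since $\chi_k$ is $\mathcal Y_n$-measurable,
$$\|\mathbb E(T_n(s^\epsilon)\mid\mathcal Y_n)-T_n(g)\|_1\le\mathfrak C_\epsilon n^{-1/2}.$$

**Step 3: its martingale part.** Lemma 3.3 and boundedness give $\|g-g^{(w)}\|_4\le\mathfrak C_\epsilon\rho^w$. Taking $w$ close to $|j|/2$ in (2.5) shows that $g$ is short-range. Applying (2.5) to the differences $g^{(w+1)}-g^{(w)}$ shows that $\mathsf Mg^{(w)}\to\mathsf Mg$. By Lemma 2.4(a), the coordinates of $\mathsf Mg$ lie in $\mathcal H$.

On the other hand, $s^\epsilon-g$ is uncorrelated with every shift of every $\psi\in\mathcal T$. By (2.4), $\mathsf M(s^\epsilon-g)$ is orthogonal to $\mathcal H$. Therefore
$$\mathsf Mg=\mathsf Q\mathsf Ms^\epsilon,\qquad\|\mathsf Mg-s^*\|_2\le\mathfrak C\epsilon .$$

**Step 4: conclusion.** By Lemma A.2(b), $T_n(g)-I_n(\mathsf Mg)$ converges in $L^1$ to the constant $\lim_n\mathbb ET_n(g)$. By Steps 1 and 2, this constant has norm at most $\mathfrak C\epsilon$. Lemma A.2(a) and Step 3 give $\|I_n(\mathsf Mg)-I_n(s^*)\|_1\le\mathfrak C\epsilon$. Altogether $\limsup_n\|S_n-I_n(s^*)\|_1\le\mathfrak C\epsilon$, and $\epsilon$ was arbitrary. ∎

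### 3.3 Proof of Theorem 3.1

The weak convergence is Lemma A.2(c). Given $W$, the vectorized limit of $I_n(s^*)$ is $\mathcal N(0,\Xi\otimes J)$, because $W^*$ is independent of $W$. It remains to prove the expansion.

Let $q>0$ be the density of $(x,u)=(x_k,u_k)_{1\le k\le n}$. Put $a_k=H\chi_k/\sqrt n$ and $q_t(x,u)=q(x,u-ta)$. The likelihood ratio is $q_1/q_0$. Since $a$ depends only on $x$, the map $(x,u)\mapsto(x,u-ta)$ preserves Lebesgue measure.

By (2.8), $q$ has the weak derivatives $\nabla_{u_k}q=-q\,\mathbb E(s_k\mid\mathcal Y_n)$. Hence, for a suitable version, $t\mapsto q_t(x,u)$ is absolutely continuous for almost every $(x,u)$, and
$$\partial_tq_t(x,u)=\big(q\operatorname{tr}(H^{\mathsf T}S_n)\big)(x,u-ta).$$

We compare $S_n$ with a smooth statistic. With $\Gamma$ and $F_n$ from Lemma A.3, let $\tilde S_n=\Gamma^{\mathsf T}F_n(0)$. Its value at $(x,u-ta)$ is $\Gamma^{\mathsf T}F_n(tH)$. Proposition 3.4 and Lemma A.3(b) give $\|S_n-\tilde S_n\|_1\to0$. By Lemma A.3, uniformly in $t\in[0,1]$,
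$$\Lambda_t:=\int_0^t\operatorname{tr}\big(H^{\mathsf T}\Gamma^{\mathsf T}F_n(t'H)\big)dt'=t\operatorname{tr}\big(H^{\mathsf T}I_n(s^*)\big)-\frac{t^2}2\operatorname{tr}\big(H^{\mathsf T}JH\Xi_n\big)+o_p(1).\tag{3.2}$$

Let $E_R=\{\sup_{t\le1}|\Lambda_t|\le R\}$. We have
$$\partial_t\big(q_te^{-\Lambda_t}\big)=e^{-\Lambda_t}\Big(q\operatorname{tr}\big(H^{\mathsf T}(S_n-\tilde S_n)\big)\Big)(x,u-ta).$$
Integrating over $t\in[0,1]$ and over $E_R$, and changing variables, gives
$$\mathbb E\Big[\Big|\frac{q_1}{q_0}e^{-\Lambda_1}-1\Big|\,\mathbf 1_{E_R}\Big]\le e^R\|H\|\,\|S_n-\tilde S_n\|_1\longrightarrow0 .$$
By (3.2), $\sup_t|\Lambda_t|$ is tight. Hence $\log(q_1/q_0)=\Lambda_1+o_p(1)$, and (3.2) with $t=1$ is the assertion. ∎

## 4 Asymptotic distributions of the estimators

### 4.1 The model with an unknown intercept

**Theorem 4.1.** *Let Assumption A hold. Then $\widehat J\to J$ in probability and*
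$$n(\widehat b-b)\Rightarrow J^{-1}\int dW^*\,\overline W^{\mathsf T}\;\overline\Xi^{-1}\sim\mathrm{MN}(\overline\Xi\otimes J).$$
*The estimator $\widehat b$ attains the first bound of Corollary 3.2. Moreover,*
$$\operatorname{tr}\Big((\widehat b-b)^{\mathsf T}\widehat J(\widehat b-b){\sum}'\check x_k\check x_k^{\mathsf T}\Big)$$
*converges weakly to the chi-squared distribution with $rc$ degrees of freedom.*

*Proof.* We use the notation of Lemma A.3.

**Step 1: the weights.** By Lemma A.2,
$$\tilde H:=\big(\sqrt n(\tilde\mu-\mu),\,n(\tilde b-b)\big)=T_n(u)\Xi_n^{-1}=\mathcal O_p(1).$$
Thus $\tilde\Psi_k=\Psi_k^{\tilde H}$, and the residuals differ from the $u_k$ by $\mathcal O_p(n^{-1/2})$ uniformly in $k$.

The test functions have first and second derivatives bounded by $K^2$. Replacing the residuals by the $u_k$ therefore changes $\widehat G$ and $\widehat\Sigma$ by $\mathcal O^*(n^{-1/2})$. After this replacement, each sample moment is an average of functions which are bounded by $K$ and depend on at most $2\ell+1$ consecutive $U_j$. By mixing, its variance is at most $\mathfrak CK^2\ell/n$. The autocovariances beyond lag $\ell$ contribute at most $\mathfrak CK\rho^{\ell-K}$.

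Hence $\widehat G-G$ and $\widehat\Sigma-\Sigma$ are $\mathcal O^*(n^{-1/2})$. Since $\Sigma+K^{-1}I\ge K^{-1}I$, it follows that $\widehat\Gamma-\Gamma=\mathcal O^*(n^{-1/2})$. Lemma A.3(a) now gives $\widehat J\to J$.

**Step 2: the expansion.** Let $E_n$ be the $(1+c)\times c$ matrix with first row $-x^{\circ\mathsf T}/\sqrt n$ and remaining block $I_c$. Put $\overline\Xi_n=n^{-2}\sum'\check x_k\check x_k^{\mathsf T}$. Because $\sum'\check x_k=0$,
$$\frac1n{\sum}'\tilde\Psi_k\check x_k^{\mathsf T}=F_n(\tilde H)E_n,\qquad\tilde H\,\Xi_nE_n=n(\tilde b-b)\overline\Xi_n+o_p(1).$$
Lemmas A.2(a) and A.3 give $F_n(\tilde H)=\mathcal O^*(1)$, so $\widehat\Gamma$ may be replaced by $\Gamma$. By Lemma A.3,
$$\widehat\Gamma^{\mathsf T}F_n(\tilde H)E_n=I_n(s^*)E_n-J\,n(\tilde b-b)\,\overline\Xi_n+o_p(1).$$
When this is inserted into (2.10), the preliminary estimator cancels:
$$n(\widehat b-b)=J^{-1}I_n(s^*)E_n\overline\Xi_n^{-1}+o_p(1).\tag{4.1}$$
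Lemma A.2(c) yields the limit law, jointly with $\overline\Xi_n\Rightarrow\overline\Xi$. The chi-squared limit follows by conditioning on $W$.

**Step 3: efficiency.** The residuals and $\tilde b-b$ are functions of $(x_k,u_k)_k$ alone. The law of $\widehat b-b$ therefore does not depend on $(\mu,b)$. The risk in Corollary 3.2 is constant in $H$ and converges to $\mathbb E\mathcal L(\mathcal Z)$. ∎

### 4.2 The model without an intercept

Now let $\mu=0$ be known, as in [5]. We centered the regressor in (2.10) because $\mathbb E\Psi$ is unknown. The same obstacle appears in Jansson [10]. There are two ways to use the information in the sample mean.

First, let $\widehat b_s$ be the estimator of Section 2.3 with three changes: only the sines in (2.6) are listed, the preliminary regression has no intercept, and $x^\circ=0$.

Second, let $\widehat\Omega$ be any consistent estimator of $\Omega$, and let $\widehat J_G$ be the corresponding estimator of $J_G$. With sample means $\bar x,\bar y,\bar v$, put $\zeta(b')=\bar y-b'\bar x-\widehat\Omega_{uv}\widehat\Omega_{vv}^{-1}\bar v$. Let $\widehat b_0$ minimize
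$$b'\longmapsto\operatorname{tr}\Big((b'-\widehat b)^{\mathsf T}\widehat J(b'-\widehat b){\sum}'\check x_k\check x_k^{\mathsf T}\Big)+n\,\zeta(b')^{\mathsf T}\widehat J_G\,\zeta(b').$$

**Theorem 4.2.** *Let Assumption A hold and let $\mu=0$.*

(a) *If $L$ is symmetric, then $n(\widehat b_s-b)\Rightarrow\mathrm{MN}(\Xi_0\otimes J)$, and $\widehat b_s$ attains the second bound of Corollary 3.2.*

(b) *Whether or not $L$ is symmetric,*
$$n(\widehat b_0-b)\Rightarrow\mathrm{MN}\big(\Xi_0\otimes J_G+\overline\Xi\otimes(J-J_G)\big).$$

*Proof.* (a) The reflection $(\eta_j)\mapsto(-\eta_j)$ preserves the law and commutes with $\mathsf M$. The variable $\mathsf Ms$ and the martingale parts of the sines are odd. The martingale parts of the cosines are even, and hence orthogonal to all odd variables. Thus the coordinates of $s^*$ lie in the closed span of the martingale parts of the sines, and Lemma A.3 remains valid for the shorter list. Since now $\mathbb E\Psi=0$, the proof of Theorem 4.1 applies with $x^\circ=0$ and $\tilde\mu=0$.

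(b) Put $\bar w=\int W$ and $V=W_u-\Omega_{uv}\Omega_{vv}^{-1}W$. By the normal equations, (4.1) and Lemma A.2, $n(\widehat b_0-b)$ converges weakly to the solution $D$ of
$$JD\,\overline\Xi+J_GD\,\bar w\bar w^{\mathsf T}=\int dW^*\,\overline W^{\mathsf T}+J_GV(1)\bar w^{\mathsf T}.$$
The Brownian motion $(W^*,V)$ is independent of $W$, and $\operatorname{Cov}V(1)=J_G^{-1}$. Given $W$, the two terms on the right are jointly Gaussian. They are uncorrelated because $\int\overline W=0$. The vectorized right side therefore has conditional covariance matrix
$$\mathcal I=\overline\Xi\otimes J+\bar w\bar w^{\mathsf T}\otimes J_G .$$
The vectorized left side is $\mathcal I\operatorname{vec}D$, so $D\sim\mathrm{MN}(\mathcal I)$. Finally, $\Xi_0=\overline\Xi+\bar w\bar w^{\mathsf T}$. ∎

## 5 Comparison with quasi-maximum likelihood

The Gaussian benchmark of [17, 20] is $\mathrm{MN}(\Xi_0\otimes J_G)$ without an intercept and $\mathrm{MN}(\overline\Xi\otimes J_G)$ with one.

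The matrix $J_G$ is also the one that governs the QML estimator of [5]. Write the error correction matrix there as $\alpha(-b,I_r)$, and let $V^{(h)}$ be the covariance matrix of the linear innovations. The limiting Hessian in [5, Proposition 4.2] is then $2\,\Xi_0\otimes\alpha^{\mathsf T}(V^{(h)})^{-1}\alpha$. By the error correction form, the linear innovations have martingale part $F\,\mathsf Me$ for a $d\times d$ matrix $F$ whose last $r$ columns are $-\alpha$. They are uncorrelated, so $V^{(h)}=F\Omega F^{\mathsf T}$. This gives $\alpha^{\mathsf T}(V^{(h)})^{-1}\alpha=J_G$.

The loss of information is therefore described by $J-J_G$.

**Theorem 5.1.** *Let Assumption A hold, let $\theta\in\mathbb R^r\setminus\{0\}$, and put $f^\theta=\theta^{\mathsf T}(0,I_r)\Omega^{-1}e$. Then*
$$\theta^{\mathsf T}J\theta=\theta^{\mathsf T}J_G\theta\quad\Longleftrightarrow\quad\mathsf Mf^\theta\text{ is normally distributed.}$$
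*In particular, $J=J_G$ if $L$ is a Brownian motion. If $\nu$ is not carried by a proper linear subspace of $\mathbb R^m$, then $J-J_G$ is positive definite.*

*Proof.* Write $\mathsf Mf^\theta=\lambda^{\mathsf T}\eta_0$. By the proof of Lemma 2.4(c), this is the projection of $\theta^{\mathsf T}s^*$ onto the span of the coordinates of $\mathsf Me$, and its variance is $\sigma^2=\theta^{\mathsf T}J_G\theta$. Equality of the two informations thus means that $\theta^{\mathsf T}s^*=\lambda^{\mathsf T}\eta_0$.

Infinitely divisible characteristic functions have no zeros, so we may define
$$\kappa(\gamma)=\mathbb E\big[\lambda^{\mathsf T}\eta_0e^{i\gamma^{\mathsf T}\eta_0}\big]\big/\,\mathbb Ee^{i\gamma^{\mathsf T}\eta_0}.$$
This function is $C^1$ and $\kappa(0)=0$. Let $f=\sum_j\gamma_j^{\mathsf T}\eta_j$ be a linear function of finitely many $e_k$, and let $\psi=e^{if}$. By (2.4) and independence,
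$$\mathbb E[\lambda^{\mathsf T}\eta_0\,\mathsf M\psi]=\mathbb E\psi\sum_j\kappa(\gamma_j).$$
By Lemma 2.4(b), $\mathbb E[\theta^{\mathsf T}s^*\,\mathsf M\psi]=\theta^{\mathsf T}\dot\psi=i\theta^{\mathsf T}\dot f\,\mathbb E\psi$. Both $\lambda^{\mathsf T}\eta_0$ and $\theta^{\mathsf T}s^*$ belong to $\mathcal H$, and $\mathbb E\psi\neq0$. Hence they coincide if and only if
$$\sum_j\kappa(\gamma_j)=i\theta^{\mathsf T}\dot f\qquad\text{for all such }f.\tag{5.1}$$

Suppose that (5.1) holds, and take $f=t(f^\theta_1+\dots+f^\theta_n)$ with $t\in\mathbb R$. Then $\theta^{\mathsf T}\dot f=tn\sigma^2$. By (2.3), $\sum_j\|\gamma_j-t\lambda\mathbf 1_{\{1\le j\le n\}}\|$ is bounded in $n$. Dividing (5.1) by $n$ and letting $n\to\infty$ gives $\kappa(t\lambda)=it\sigma^2$. The characteristic function $\phi$ of $\lambda^{\mathsf T}\eta_0$ therefore solves $\phi'(t)=-t\sigma^2\phi(t)$, so it is Gaussian.

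Conversely, let $\lambda^{\mathsf T}\eta_0$ be Gaussian. Then $\lambda^{\mathsf T}x=0$ almost everywhere for the Lévy measure of $\eta_0$. The Lévy–Khintchine formula gives $\kappa(\gamma)=i\lambda^{\mathsf T}\operatorname{Cov}(\eta_0)\gamma$. The left side of (5.1) is then $i\,\mathbb E[\mathsf Mf^\theta\,\mathsf Mf]$. Since $\mathsf Mf$ is a linear combination of the coordinates of $\mathsf Me$, this equals $i\,\mathbb E[\theta^{\mathsf T}s^*\,\mathsf Mf]=i\theta^{\mathsf T}\dot f$.

Finally, $\lambda^{\mathsf T}\eta_0=\int_{-h}^0g(t)^{\mathsf T}dL(t)$ with a continuous function $g\not\equiv0$. If $\nu$ is not carried by a proper subspace, this integral has a nonzero Lévy measure and is not Gaussian. ∎

**Example 5.2 (the loss is unbounded).** Fix system matrices as in (A1) and (A2) with $(A,B)$ controllable. Let $L$ be the sum of $\epsilon$ times a standard Brownian motion and a fixed independent symmetric compound Poisson process with finite nonsingular covariance matrix. Condition (A3) holds by Proposition 2.1, and $J_G$ stays bounded as $\epsilon\to0$.

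Let $\sum_j\pi_jt^j=\det(I-te^{A_2h})$. For a unit vector $\theta$, the variable $f=\sum_j\pi_j\theta^{\mathsf T}u_{-j}$ depends on the increments of $L$ over at most $N$ sampling intervals. The Lévy–Khintchine formula gives
$$\mathbb E\cos(f/\epsilon)\ge\exp\big(-\mathfrak C-2Nh\,\nu(\mathbb R^m)\big).$$
Since $\sum_j\pi_j\ne0$, the function $\psi=\sin(f/\epsilon)$ satisfies $|\theta^{\mathsf T}\dot\psi|\ge1/(\mathfrak C\epsilon)$. Also $\|\mathsf M\psi\|_2^2\le2N$ by (2.4). Lemma 2.4(b) and the Cauchy–Schwarz inequality yield $J\ge\mathfrak C^{-1}\epsilon^{-2}I_r$.

## 6 Conclusion

Under Assumption A, the information on the cointegration space in low frequency data is given by the matrix $J$ in (2.9), whether or not the state is fully observed. With an unknown intercept, ignorance of the order, the short-run dynamics and the Lévy process has no asymptotic cost. Gaussian QML loses information in every direction when the jumps span the noise space.

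Sections 3 and 4 use the continuous-time model only through (2.2), (2.3) and the properties of $\eta_k$. They therefore apply to other cointegrating regressions whose errors form a subvector of such an autoregression.

We do not claim that $\widehat b_0$ is optimal for asymmetric drivers without an intercept. Its information lies between the Gaussian benchmark and the bound for a known driver. The limit theorems hold for each fixed nuisance law, and the values of $K$ and $\ell$ were chosen for the proofs. Their choice in finite samples remains to be studied.

## Appendix A Auxiliary results

### A.1 Asymptotic results

**Lemma A.1.**

(a) *$U$ is strongly mixing at an exponential rate.*

(b) *There is an $R$ such that $\mathbb P(\#\{1\le k\le w:\|U_k\|>R\}>w/10)\le\mathfrak C\rho^w$.*

*Proof.* Choose a norm $|\cdot|$ and $\lambda<1$ with $|\Phi x|\le\lambda|x|$. Put $\lambda_1=(1+\lambda)/2$ and $V(x)=M+|x|$. Take $M$ so large that $\lambda_2=1+\mathbb E|\eta_0|/M$ satisfies $\lambda_2\lambda_1^{1/10}<1$. We have
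$$\mathbb E(V(U_{k+1})\mid\mathcal F_k)\le M+\lambda|U_k|+\mathbb E|\eta_0|.$$
The right side is always at most $\lambda_2V(U_k)$. For large $R$ it is at most $\lambda_1V(U_k)$ whenever $\|U_k\|>R$. If $N_w$ denotes the count in (b), iteration gives $M\,\mathbb E\lambda_1^{-N_w}\le\lambda_2^w\,\mathbb EV(U_1)$. Markov's inequality proves (b).

Since $p$ is positive and continuous, the chain is irreducible and aperiodic, and compact sets are small. By the geometric ergodic theorem [15, Theorem 15.0.1], the drift inequality implies that the $k$-step law started at $x$ is within $\mathfrak CV(x)\rho^k$ of the stationary law in total variation. Integrating over $x$ proves (a). ∎

**Lemma A.2.**

(a) *We have $\mathbb E\max_{0\le k\le n}\|\chi_k\|^2\le\mathfrak C$ and $\|\chi_k-\chi_j\|_2\le\mathfrak C(|k-j|/n)^{1/2}$. For stationary square integrable $(\mathcal F_k)$-martingale differences $\delta_k$, we have $\|I_n(\delta)\|_1\le\mathfrak C\|\delta_0\|_2$.*

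(b) *If $f$ is centered and short-range, then $T_n(f)-I_n(\mathsf Mf)$ converges in $L^1$ to a constant matrix whose first column is zero.*

(c) *Jointly, $\Xi_n\Rightarrow\Xi$, $I_n(s^*)\Rightarrow\int dW^*\,\widetilde W^{\mathsf T}$ and $I_n(\mathsf Me)\Rightarrow\int d(W,W_u)\,\widetilde W^{\mathsf T}$.*

*Proof.* (a) The first two bounds follow from (2.4) for $v$, Doob's inequality and $\mathbb E\max_{k\le n}\|R_k\|^2\le\mathfrak Cn$. By Davis' inequality,
$$\|I_n(\delta)\|_1\le\mathfrak C\,\mathbb E\Big[\max_k\|\chi_k\|\Big(\frac1n\sum_k\|\delta_k\|^2\Big)^{1/2}\Big]\le\mathfrak C\|\delta_0\|_2 .$$

(b) By (2.4) and summation by parts, the difference equals
$$\frac1n\sum_{k=1}^n\big((\mathsf Mf)_k+R_{k-1}\big)(0,v_k^{\mathsf T})+\frac{R_0\chi_0^{\mathsf T}-R_n\chi_n^{\mathsf T}}{\sqrt n}.$$
The first term converges by the $L^1$ ergodic theorem, and the second tends to zero in $L^1$.

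(c) The normalized partial sums of $(\mathsf Me,s^*)$ converge to $(W,W_u,W^*)$ by the invariance principle for stationary ergodic martingale differences. Since $\max_{k\le n}\|R_k\|=o_p(\sqrt n)$, we also have $\chi_{\lfloor n\cdot\rfloor}\Rightarrow\widetilde W$ jointly. By Kurtz and Protter [13, Theorem 2.2], joint convergence of adapted integrands and of martingales with bounded expected quadratic variation implies joint convergence of the stochastic integrals. ∎

### A.2 Approximation of the score

Let $\Sigma=\operatorname{Cov}(\mathsf M\Psi)$, and let $G$ be the matrix with rows $(\dot\psi^i)^{\mathsf T}$, $i\le K$. By Lemma 2.4(b), $G=\mathbb E[\mathsf M\Psi\,s^{*\mathsf T}]$. Let $\Psi_k^H$ be $\Psi_k$ with each $u_j$ replaced by $u_j-H\chi_j/\sqrt n$. Put
$$\Gamma=(\Sigma+K^{-1}I)^{-1}G,\qquad F_n(H)=\frac1{\sqrt n}{\sum}'(\Psi_k^H-\mathbb E\Psi)\chi_{k-\ell}^{\mathsf T}.$$

**Lemma A.3.**

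(a) *We have $\|\Gamma\|\le K^3$, $\Gamma^{\mathsf T}\mathsf M\Psi\to s^*$ in $L^2$, and $\Gamma^{\mathsf T}G\to J$.*

(b) *We have $\|F_n(0)-I_n(\mathsf M\Psi)\|_1\le\mathfrak CK^{\mathfrak C}n^{-1/2}$, and $\|\Gamma^{\mathsf T}F_n(0)-I_n(s^*)\|_1\to0$.*

(c) *For every $R$, $\ \sup_{\|H\|\le R}\|F_n(H)-F_n(0)+GH\Xi_n\|=\mathcal O^*(n^{-1/4})$.*

*Proof.* (a) Each row of $G$ has norm at most $K$, which gives the first bound. The $i$th column of $\Gamma$ minimizes
$$\gamma\longmapsto\|\gamma^{\mathsf T}\mathsf M\Psi-s^{*(i)}\|_2^2+K^{-1}\|\gamma\|^2,$$
where $s^{*(i)}$ is the $i$th coordinate of $s^*$. Since $s^{*(i)}\in\mathcal H$, fixed finitely supported vectors $\gamma$ make the first term arbitrarily small, and their penalty vanishes as $K\to\infty$. The minimum therefore tends to zero. It follows that $\Gamma^{\mathsf T}G=\mathbb E[\Gamma^{\mathsf T}\mathsf M\Psi\,s^{*\mathsf T}]\to J$.

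(b) Let $f$ be a coordinate of $\Psi$ and put $\delta^j=\mathsf P_0f_j$, so that $|\delta^j|\le2$. By (2.5), both
$$f_k-\mathbb Ef-\sum_{0\le j<\ell}\delta^j_{k-j}\qquad\text{and}\qquad\mathsf Mf-\sum_{0\le j<\ell}\delta^j$$
have $L^2$ norm at most $\mathfrak C\rho^{\ell-K}$. This is smaller than any power of $1/n$, so these remainders are negligible.

For $j<\ell$, the summands of
$$n^{-1/2}{\sum}'\delta^j_{k-j}(\chi_{k-\ell}-\chi_{k-j-1})$$
are martingale differences. By Lemma A.2(a), the sum has $L^2$ norm at most $\mathfrak C(\ell/n)^{1/2}$. Further, $n^{-1/2}\sum'\delta^j_{k-j}\chi_{k-j-1}^{\mathsf T}$ differs from $I_n(\delta^j)$ by $O(\ell)$ terms of $L^1$ norm $O(n^{-1/2})$. Summing over $j$ and over the coordinates proves the first claim. The second follows from (a) and Lemma A.2(a).

(c) Write $\partial_j\Psi_k=\partial\Psi_k/\partial u_{k-j}^{\mathsf T}$. Taylor's formula and $\max_k\|\chi_k\|=\mathcal O_p(1)$ give, uniformly in $\|H\|\le R$,
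$$F_n(H)-F_n(0)=-\frac1n{\sum}'\sum_{j=0}^K\partial_j\Psi_k\,H\chi_{k-j}\chi_{k-\ell}^{\mathsf T}+\mathcal O^*(n^{-1/2}).$$
Divide the range of $k$ into blocks of length $\lceil\sqrt n\rceil$. An incomplete last block contributes $\mathcal O^*(n^{-1/2})$. In every other block, replace both factors $\chi$ by the value of $\chi$ at the start of the block. By Lemma A.2(a), the total error is $\mathcal O^*(n^{-1/4})$.

By mixing, each block average of $\sum_j\partial_j\Psi_k$ differs from $G$ by at most $\mathfrak CK^{\mathfrak C}n^{-1/4}$ in $L^1$. Replacing these averages by $G$, and the frozen factors by $\chi_k\chi_k^{\mathsf T}$, gives $-GH\Xi_n$ with another error $\mathcal O^*(n^{-1/4})$. All bounds are uniform in $\|H\|\le R$. ∎

## Appendix B Proof of Proposition 2.1

Write $L=L'+L''$ with independent Lévy processes, where $L'$ is symmetric with Gaussian covariance matrix $\Sigma_0$ and Lévy measure $\nu_0$. Accordingly, $\xi=\xi'+\xi''$. It suffices to show that $\xi'$ has a positive Schwartz density $f$ with finite Fisher information. Indeed, convolution with the law of $\xi''$ then preserves smoothness and positivity, and does not increase the Fisher information.

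**Smoothness.** Let $e^{-\psi_0}$ be the characteristic function of $L'(1)$, so that $\psi_0\ge0$. The characteristic function of $\xi'$ is $e^{-\psi_1}$, where
$$\psi_1(\theta)=\int_0^h\psi_0(B^{\mathsf T}e^{A^{\mathsf T}t}\theta)\,dt .$$
By controllability, $\int_0^h\|B^{\mathsf T}e^{A^{\mathsf T}t}\theta\|^2dt\ge\|\theta\|^2/\mathfrak C$, while the integrand is at most $\mathfrak C\|\theta\|^2$. Hence $\|B^{\mathsf T}e^{A^{\mathsf T}t}\theta\|\ge\|\theta\|/\mathfrak C$ on a set of $t$ of measure at least $1/\mathfrak C$. Condition (2.1) then implies $\psi_1(\theta)/\log\|\theta\|\to\infty$. The jumps of $L'$ are bounded, so $\psi_1$ is smooth and all its derivatives grow at most polynomially. Thus $e^{-\psi_1}$ is a Schwartz function, and so is $f$.

**Fisher information.** We use a local form of Glaeser's inequality. Put
$$M(x)=\|\nabla f(x)\|+\sup_{\|y-x\|\le1}\|\nabla^2f(y)\|.$$
For $|t|\le1$, Taylor's formula and $f\geq0$ give $0\le f(x)+t\,\partial_if(x)+t^2M(x)/2$. Where $M(x)>0$, the choice $t=-\partial_if(x)/M(x)$ yields $(\partial_if)^2\le2fM$. Where $M(x)=0$ this inequality is trivial. Since $M$ is integrable, the Fisher information is finite.

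**Positivity.** Consider any symmetric infinitely divisible vector. The sum of its Gaussian part and its jumps of norm greater than $\epsilon$ has a closed subgroup $\mathcal S_\epsilon$ of $\mathbb R^N$ as its support. The independent remainder is distributed as a difference of two iid vectors, so its support contains zero. The support of the whole vector therefore contains every $\mathcal S_\epsilon$. Letting $\epsilon\to0$ shows that it equals the closure of their increasing union, which is a group. If the vector has a density, this group has positive Lebesgue measure and must be $\mathbb R^N$.

Apply this to the law with characteristic function $e^{-\psi_1/2}$. It has a continuous density $f_{1/2}$, which is therefore positive on an open dense set. Hence $f=f_{1/2}*f_{1/2}$ is positive everywhere. ∎
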